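\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\out}{\mathrm{out}}
\newcommand{\Req}{\mathrm{Req}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\Large\bf Deciding Termination of Shallow and Monadic General Logic Programs with Exact Depth Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the depth bound of the dynamic termination test of Shen et al.\ (in its loop-goal form) must be for the test to be exact on programs and concrete queries of total size $n$. We assume Prolog's control strategy, negation that stops at the first success, and non-floundering queries. There are three results. (1) Termination is decidable for shallow programs, whose heads are $p(X_1,\dots,X_k)$ or $p(f(X_1,\dots,X_k))$ with distinct variables. Bodies, queries and recursion through negation are otherwise unrestricted, and a doubly exponential depth bound is exact. (2) For monadic programs the optimal depth bound is $2^{\Theta(n\log n)}$, against $2^{\Theta(n)}$ without negation. (3) It is $2$ for propositional programs and $\Theta(n^a)$ for function-free programs of fixed arity $a$. No other class defined by bounding the arities of symbols has a computable exact depth bound.
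\end{abstract}

\section{Introduction}

A Prolog program may be correct as a set of formulas and yet never return an answer. Whether it returns is undecidable, and much work has gone into sufficient conditions; see the survey \cite{DD94}. Most of these conditions are static. They ask for a measure, such as a level mapping, that decreases along recursive calls \cite{AP93}.

Shen, Yuan and You \cite{SYY00} proposed a dynamic alternative. A concrete query is executed, and is declared likely non-terminating once a subgoal has recurred $d$ times among its own descendants, possibly in a larger form. The number $d$ is the {\em depth bound}. They found $d=2$ adequate for their benchmarks, exhibited a terminating program that needs about $100$, and left the choice of $d$ open. Later versions of the test \cite{SYYSY03,SD05,SDV09} express recurrence by {\em loop goals} and keep the parameter. Its optimal value is described in \cite{SD05} as a long-standing question of loop checking.

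Two observations guide our approach. The first is that a computable depth bound that never causes a wrong answer turns the test into a decision procedure. So we must ask which classes of programs have such a bound, and how large it is.

The second is that the test follows Prolog in abandoning the tree for a negated atom at its first success. Termination then depends on the order in which an infinite tree is searched. Even a subgoal that calls a variant of itself need not loop. The usual automata constructions describe which atoms have a proof, but not whether Prolog reaches a proof before it enters an infinite branch.

We prove that termination of non-floundering queries is nevertheless decidable for all {\em shallow} programs, in which a clause head inspects at most one function symbol and repeats no variable. We then obtain the optimal depth bound of the loop-goal test, on non-floundering inputs of size $n$, for every bound on the arities:
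\begin{center}
\begin{tabular}{lll}
predicate arity & function arity & optimal depth bound\\ \hline
$0$ & any & $2$\\
at most $a$, for fixed $a\ge1$ & $0$ & $\Theta(n^a)$\\
at most $1$ & at most $1$ & $2^{\Theta(n\log n)}$\\
\multicolumn{2}{l}{all other bounds} & no computable upper bound
\end{tabular}
\end{center}
Without negation the third entry drops to $2^{\Theta(n)}$.

The main idea concerns the terms that Prolog builds while it searches for a first answer. In a shallow program, each subterm of such an answer solves a lexicographic minimization problem. That problem is specified by a finite description of the subterm's behavior, together with the order in which predicates first examine it. There are finitely many such problems, so first answers have bounded depth. The ordering of predicates contributes a factorial to the bound, and we show that this factorial is really needed.

Section 2 proves general facts about finite searches. Section 3 bounds the finite searches of shallow programs. Section 4 gives the decision procedure, the optimal depth bounds and the programs that attain them. Section 5 discusses related work, and Section 6 concludes.

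\subsection{Preliminary}

We use the terminology of \cite{Ld87}. Programs may contain negative body literals, but no cuts or built-ins. A query is an atom, not necessarily ground. The {\em size} of an expression is its number of symbol occurrences. Constants and variables have {\em depth} $0$. The {\em children} of $f(t_1,\dots,t_k)$ are $t_1,\dots,t_k$. A variable of a clause is {\em local} if it does not occur in the head. The atom $\fail$ has no clauses.

\begin{definition}
{\em A program is {\em shallow} if every head has the form $p(X_1,\dots,X_k)$ or $p(f(X_1,\dots,X_k))$, where $k\ge0$ and the $X_i$ are distinct variables. We write ${\cal C}(a,b)$ for the class of pairs $(P,Q)$ of a program and a query whose predicates have arity at most $a$ and whose function symbols have arity at most $b$. The pairs in ${\cal C}(1,1)$ are {\em monadic}; their heads may have any depth.}
\end{definition}

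We use two standard facts on lifting and instantiation \cite{Ld87,Apt97}. In them, a selected negative literal is simply deleted.
\begin{itemize}
\item[(L1)] A sequence of clauses that applies to an instance $G'$ of a goal $G$ also applies to $G$, say with accumulated unifier $\theta$. Each goal derived from $G'$ is an instance of its counterpart derived from $G$. If $G'$ is ground, it is an instance of $G\theta$.
\item[(L2)] A sequence of clauses that applies to $G$ with accumulated unifier $\theta$ also applies to any $G\theta\eta$. If $A$ is selected in the old derivation and $B$ is its counterpart in the new one, then $A\theta\eta$ is an instance of $B$, even after the later unifiers of the new derivation are applied to $B$.
\end{itemize}

\section{Searching Generalized SLDNF-Trees}

The {\em search} of a goal $G$ visits nodes depth-first and selects left-most literals. A positive literal is resolved with the clauses in textual order. For a ground literal $\neg A$, the goal $\leftarrow A$ is searched in a subsidiary tree. The literal is deleted if that search fails, and the branch fails if it succeeds. Every tree, including the top one, is abandoned at its first success leaf. Selecting a non-ground negative literal is {\em floundering}.

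\begin{definition}
{\em The {\em outcome} $\out(G)$ is $S$ if the search of $G$ succeeds, $F$ if it fails, and $\bot$ if it runs forever or flounders in any of its trees. The search is {\em proper} if $\out(G)\ne\bot$. For an atom $A$ we write $A^S$ for the goal $\leftarrow A$ and $A^F$ for the goal $\leftarrow A,\fail$.}
\end{definition}

The generalized SLDNF-tree of a query $Q$, as defined in \cite{SYY00}, has its top tree explored completely. It is therefore what the search of $Q^F$ builds. A program {\em terminates} for $Q$ if this tree is finite. For non-floundering $Q$ this means $\out(Q^F)=F$.

\begin{example}
{\em Consider the clauses
\[
\begin{array}{lll}
nat(0). & nat(s(X))\leftarrow nat(X). & three(s(s(s(0)))).\\
p\leftarrow\neg q. & q\leftarrow nat(X),three(X). &
\end{array}
\]
The program terminates for $p$, although four variants of $nat(X)$ are nested in one another. If the two clauses for $nat$ are exchanged, it does not terminate.}
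\end{example}

A node of a single tree is identified by its {\em trace}, the sequence of clause applications and deletions of negative literals that leads to it. One trace is {\em left of} another if it uses an earlier clause at their first difference. The trace of the success leaf is the {\em success trace}.

A {\em call} is a visited node with a positive selected literal. We identify it with that atom as it stands when selected. Suppose a call $A$ is resolved with a clause. An atom of the body that is later selected, in the same tree or as the root of a subsidiary tree, is a {\em direct descendant} of $A$. The clause and the body position form the {\em link} between them. Descendants and ancestors are defined by transitivity, and the sequence of links from a call to a descendant is a {\em path}.

In a proper search, a node is {\em successful}, or of {\em kind} $S$, if it lies on the success branch of its own tree. Otherwise it is {\em failed}, or of kind $F$. The outcome of the goal at a node equals its kind. A successful call $A$ has a refutation on the success branch. Its {\em answer} is its instance at the end of that refutation, and its {\em final instance} is its instance at the end of the branch.

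\begin{lemma}\label{inst}
Let $G'$ be an instance of $G$.
\begin{enumerate}
\item If $\out(G)=F$, then $\out(G')=F$.
\item Let $\out(G)=S$, with success trace $\sigma$ and accumulated unifier $\theta$. Then $G'$ does not succeed with a trace left of $\sigma$.
\item If moreover $G'$ is an instance of $G\theta$, then $G'$ succeeds with trace $\sigma$.
\end{enumerate}
In cases 1 and 3, every node visited for $G'$ has a counterpart visited for $G$, reached by the same steps.
\end{lemma}

\pf Follow the search of $G'$. If $\out(G)=S$, do so only while its trace is a prefix of $\sigma$ or left of $\sigma$. By (L1) and induction, this trace is also visited for $G$, and the goal reached from $G'$ is an instance of the goal reached from $G$. A negative literal selected in the latter is ground. Hence the same literal is selected in the former, and starts the same subsidiary search. So this part of the search of $G'$ is finite, does not flounder, and can reach the empty goal only at $\sigma$. In case 3 it does reach $\sigma$, by (L2). \qed

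A {\em sample} of a failed call is any ground instance of it. A sample of a successful call is any ground instance of its final instance.

\begin{lemma}\label{sample}
Let $A$ be a call of kind $\kappa$ in a proper search, and let $B$ be a sample of $A$. Then $\out(B^\kappa)=\kappa$, and for $\kappa=S$ the success trace is that of the refutation of $A$. Every path from $B$ in the search of $B^\kappa$ is a path from $A$ in the given search. If $A$ is ground, the converse also holds.
\end{lemma}

\pf If $A$ is failed, all derivations of $A$ are explored. So $\out(A^F)=F$, and Lemma \ref{inst}(1) applies.

If $A$ is successful, take the goal at its node, apply the remaining unifiers of the success branch, and ground the result so that $A$ becomes $B$. Lemma \ref{inst}(3) applies to this instance. All refutations of the ground atom $B$ leave the same goal, so the one on the success branch is the first. Thus the search of the instance begins with the search of $B^S$.

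When $A$ is ground, the same observations show that its descendants are exactly those in the search of $A^\kappa$. \qed

\begin{theorem}\label{variants}
In a proper search, let $A_1,\dots,A_r$ be variants, each an ancestor of the next. Then $A_2,\dots,A_r$ are successful, and no two of their answers are variants.
\end{theorem}

\pf Let $D_i$ consist of $A_i$ and all its descendants. These sets are finite and strictly decreasing. Up to renaming, $D_i$ is an initial part of the search of $A_1^F$, with the calls of $\fail$ omitted. It is the whole search if $A_i$ is failed, and it ends with the refutation of $A_i$ otherwise. Hence only $A_1$ can be failed, and the refutations of the others have different traces.

The refutation of a successful call is the first one that gives its answer. Indeed, an earlier one would have left a variant of the same goal, which would have succeeded. So different refutations have different answers. \qed

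\section{Bounding a Finite Generalized SLDNF-Tree}

Throughout this section the program is shallow. We first normalize it. If a predicate is not unary, we wrap its arguments in a new function symbol. We also add the clause $main(c)\leftarrow Q,\fail$, where $main$ is new and $c$ is a constant. This changes the size by a constant factor at most, and we may study the search of $\leftarrow main(c)$ in place of that of $Q^F$.

Let the normalized program have size $n$, $m$ predicates, and function symbols of arity at most $b$. Put
\[
K=3\cdot m!\cdot4^m,\qquad V=K+8^m,\qquad N=(2n^2\,4^{mb})^2 .
\]
For a positive program put $V=8^m$ instead.

\begin{theorem}\label{main}
If the search of $\leftarrow main(c)$ for a normalized shallow program is proper, then every call has an argument of depth at most $V+nN$ and has fewer than $(n+V+2)^N$ ancestors.
\end{theorem}

The proof needs four lemmas. They rest on the simple form of unification with a shallow head. The head variables receive the argument of the call or its children. A variable of the goal is bound only if it is the whole argument, and then to $f(X_1,\dots,X_k)$ with new variables. Consequently the values of distinct goal variables are linear terms with no variable in common. We write $\gamma$ for the substitution that replaces every variable by $c$.

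\begin{definition}
{\em The {\em type} of a ground term $t$ assigns to each predicate $p$ the pair $(\out(p(t)^S),\out(p(t)^F))$.}
\end{definition}

The possible pairs are $(F,F)$, $(\bot,\bot)$, $(S,F)$ and $(S,\bot)$, so there are at most $4^m$ types. We shall only count types, and never have to compute them.

A {\em scheme} is a goal $G[h_1,\dots,h_k]$ containing new constants, called {\em holes}, each of which has been assigned a type. A selected atom $p(h_i)$ is a {\em request}. The {\em reduced search} of a scheme is the ordinary search, except that a request is treated according to its pair. For $(F,F)$ it fails. For $(\bot,\bot)$ the whole search has outcome $\bot$. For $(S,x)$ it is deleted and the search continues. If the search later backtracks to it, the request fails when $x=F$, and the outcome is $\bot$ when $x=\bot$.

\begin{lemma}\label{reduce}
Fill the holes of a scheme $G$ with ground terms $t_1,\dots,t_k$ of the assigned types. The search of $G[t_1,\dots,t_k]$ has the same outcome as the reduced search of $G$. If the searches are proper, then:
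\begin{enumerate}
\item The calls of the filled search that have no request as an ancestor are, up to repetition, the calls of the reduced search with the holes filled. Paths and membership in the top tree are preserved.
\item A success trace of the filled search is obtained from the reduced one by inserting, at each request $p(h_i)$, the success trace of $p(t_i)^S$.
\end{enumerate}
\end{lemma}

\pf If a selected atom is not a request, its argument is a variable or begins with an ordinary symbol. A shallow head inspects nothing further. So the same clauses apply before and after filling, and the resolvents correspond. A negative literal is ground before filling exactly when it is ground afterwards.

Now consider a goal $\leftarrow p(t),G'$ with $t$ ground. If $\out(p(t)^S)\ne S$, that is also the outcome of the goal. Otherwise the first refutation of $p(t)$ is followed by the search of $G'$. If this search does not fail, its outcome is final. If it fails, it is repeated unchanged after each further refutation of $p(t)$, and the outcome is $\out(p(t)^F)$. This is the rule for requests.

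The claims follow by induction on the size of whichever search is proper. If neither is, both outcomes are $\bot$. \qed

The next lemma describes the terms built on the way to a first answer.

\begin{lemma}\label{succ}
There is a set of at most $K$ terms, depending only on the program, with the following property. If $\out(G)=S$, the success branch has accumulated unifier $\theta$, and $Y$ is a variable of $G$, then every subterm of $Y\theta$ is a variant of a term in the set. In particular, $Y\theta$ has depth less than $K$.
\end{lemma}

\pf Let $\sigma$ be the success trace. Fix a position in $Y\theta$, let $u$ be the subterm there, and let $\tau$ be the type of $t=u\gamma$. Form a scheme $H[h]$ by applying $\theta\gamma$ to $G$, but with a hole $h$ of type $\tau$ at the chosen position of the value of $Y$. By Lemma \ref{inst}(3), $H[t]=G\theta\gamma$ succeeds with trace $\sigma$. So the reduced search of $H[h]$ succeeds.

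List the predicates requested along its success branch, in order of first occurrence, as $p_1,\dots,p_r$. Call $(\tau;p_1,\dots,p_r)$ the {\em key} of the position. There are at most $4^m\sum_{r\le m}m!/(m-r)!\le K$ keys. We show that the key determines $u$ up to renaming.

Let $s$ be any ground term of type $\tau$, and let $D_i(s)$ be the success trace of $p_i(s)^S$. By Lemma \ref{reduce}, $H[s]$ succeeds. Its trace $\sigma_s$ is the reduced success trace with $D_i(s)$ inserted at every request $p_i(h)$. In particular $\sigma_t=\sigma$. Since $H[s]$ is an instance of $G$, Lemma \ref{inst}(2) shows that $\sigma_s$ is not left of $\sigma$.

Suppose $i$ is least with $D_i(s)\ne D_i(t)$. Neither of these traces is a prefix of the other, because the clauses used determine when a refutation is complete. Their first difference is therefore the first difference between $\sigma_s$ and $\sigma$. Hence $D_i(t)$ is left of $D_i(s)$. We have shown that
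\[
(D_1(t),\dots,D_r(t))=\min\{(D_1(s),\dots,D_r(s)) : s\mbox{ has type }\tau\}
\]
in the lexicographic order. The right side depends only on the key.

It remains to recover $u$ from this tuple. Ignore negative literals, and let $s$ be any ground term, possibly with new constants. The variables of $u$ occur nowhere else in the values of the variables of $G$. So $s$ is an instance of $u$ if and only if $H[s]$ is an instance of $G\theta$. By (L1) and (L2), this holds if and only if the clauses of $\sigma$ apply to $H[s]$. Steps outside requests do not inspect the hole, so this in turn holds if and only if the clauses of $D_i(t)$ apply to $p_i(s)$ for all $i$. Thus the tuple determines the ground instances of $u$, and hence $u$ up to renaming.

A term is not a variant of a proper subterm, which gives the bound on depth. \qed

\begin{lemma}\label{failed}
Let $\out(G)=F$, let $Y$ be a variable of $G$, and let $\theta$ be the unifier accumulated at a node of the top tree. Then $Y\theta$ has depth at most $8^m$.
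\end{lemma}

\pf For a scheme $E$ with one hole and outcome $F$, let $\Req(E)$ be the set of predicates requested in the top tree of its reduced search.

For each non-variable position of $Y\theta$, form $H[h]$ as in the previous proof. It has outcome $F$ by Lemmas \ref{inst}(1) and \ref{reduce}. Moreover $\Req(H)\ne\emptyset$. Otherwise the clauses leading to the given node would apply to $H[h]$ with $h$ read as an ordinary constant. By (L1), $H[h]$ would be an instance of $G\theta$, although $Y\theta$ has another symbol in the place of $h$.

Suppose the depth exceeds $8^m=4^m2^m$. Then two non-variable positions on one branch of $Y\theta$ have the same type $\tau$ and the same set $R$ of requested predicates. Let $H[h]$ be the scheme of the upper position. That of the lower position is $H[C[h]]$ for a nonempty context $C$. If $s$ is the ground term at the lower position, both $s$ and $C[s]$ have type $\tau$.

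Let $E[h]$ be any scheme with outcome $F$ whose hole has type $\tau$. By Lemma \ref{reduce}, $E[C[s]]$ and $E[C[h]]$ also have outcome $F$. In the top tree for $E[C[s]]$, the outermost calls on the inserted term $C[s]$ have the predicates in $\Req(E[h])$. Each is explored completely, and the inner $s$ can be reached only through them. Therefore
\[
\Req(E[C[h]])=\bigcup_{p\in\Req(E[h])}\Req\bigl(p(C[h])^F\bigr).
\]
For $E=H$ this operation sends $R$ to $R$. By induction, $\Req(H[C^k[h]])=R\ne\emptyset$ for all $k$.

A resolution step removes at most one symbol above the hole. So the top tree for $H[C^k[s]]$ has a trace of length at least $k$. These goals are instances of $G$, and Lemma \ref{inst}(1) places all their traces in the finite search of $G$. This is a contradiction. \qed

From now on assume that the search of $\leftarrow main(c)$ is proper. The last two lemmas give:
\begin{quote}
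$(*)$ At every node, the value of each local variable has depth at most $V$.
\end{quote}
Indeed, while a branch agrees with the success branch of its tree, the depth is less than $K$. The step that leaves the success branch adds at most $1$, and the failed goal so reached adds at most $8^m$. A variable introduced into a failed goal is covered by Lemma \ref{failed} alone. For a positive program all nodes are failed.

We must still bound the terms that clause bodies build around their inputs. For this we assign {\em shapes} to paths. A shape is a term with three extra constants: $\circ$ stands for the argument of the first call, $\diamond$ for one of its children, and $\bullet$ for a subterm of the value of a local variable. By convention, all children of $\circ$ are $\diamond$, and all children of $\bullet$ are $\bullet$.

\begin{definition}
{\em The empty path has shape $\circ$. A path is {\em open} if it has a shape other than $\diamond$. If an open path of shape $s$ is extended by a link, the new shape is obtained from the argument of the link's body atom. Local variables are replaced by $\bullet$. The variable of a head $p(X)$ is replaced by $s$, and the variables of a head $p(f(X_1,\dots,X_k))$ by the children of $s$. Extensions of other paths have no shape.}
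\end{definition}

Shapes depend on the links alone. Induction on paths gives two facts.
\begin{itemize}
\item[(S1)] In the reduced search of $p(f(h_1,\dots,h_k))^\kappa$, a descendant of the first call is a request exactly when its path has shape $\diamond$. (Values of local variables contain no holes.)
\item[(S2)] If $w$ is open and $v$ has a shape, the shape of $wv$ arises from that of $v$ by replacing $\circ$ with the shape of $w$, and each $\diamond$ with a child of the shape of $w$. In particular, a concatenation of open paths is open.
\end{itemize}

Fix a call $A_\ell$ with ancestors $A_0=main(c),A_1,\dots,A_{\ell-1}$, in this order. Let $\tilde A_i$ be $A_i$ under all unifiers computed between it and $A_\ell$. For $i\le j$, say that $i$ {\em covers} $j$ if the path from $A_i$ to $A_j$ is open. The indices covered by $i$ form an interval beginning at $i$, its {\em block}. By (S2) covering is transitive, so two blocks are nested or disjoint. If $j\le\ell$ is the first index after the block of $i$, the argument of $\tilde A_j$ is a child of that of $\tilde A_i$.

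\begin{lemma}\label{cover}
At most $N$ indices cover $\ell$.
\end{lemma}

\pf Choose a sample $B_i$ of each $A_i$. If $A_i$ is failed take $\tilde A_i\gamma$, and otherwise apply $\gamma$ to its final instance. Let $\kappa_i$ be the kind of $A_i$, and write $B_i=p(f(t_1,\dots,t_k))$. The {\em signature} of $i$ consists of $\kappa_i$, $p$, $f$ and the types of $t_1,\dots,t_k$. There are at most $\sqrt N$ signatures.

By Lemmas \ref{sample} and \ref{reduce}, the reduced search of $p(f(h_1,\dots,h_k))^{\kappa_i}$, with holes of these types, is finite. Let $H_i$ be the greatest length of a path from its first call. This number depends only on the signature.

\medskip\noindent
{\em Claim.} Let $i<j$ and let $i$ cover $j$. Suppose that $A_i$ is ground, or that $A_i$ and $A_j$ have the same kind and lie in the same tree. Then $H_i>H_j$.
\medskip

Let $w$ be the path from $A_i$ to $A_j$, and let $v$ be a path of length $H_j$ in the reduced search belonging to $j$. By Lemma \ref{reduce}, $v$ is a path in the search of $B_j^{\kappa_j}$. We first show that $wv$ is a path in the search of $B_i^{\kappa_i}$.

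Suppose $A_i$ is ground. By Lemma \ref{sample}, $v$ is a path from $A_j$, so $wv$ is a path from $A_i$. The converse part of that lemma gives the assertion.

In the other case, replay on $B_i$ the derivation from $A_i$ to $A_j$ if both are failed, or the refutation of $A_i$ if both are successful. The negative literals on the way are ground, and so are unchanged. By (L2) and Lemma \ref{sample}, the search of $B_i^{\kappa_i}$ contains a call with path $w$ that has kind $\kappa_j$ and has $B_j$ as a sample. Applying Lemma \ref{sample} to this call gives the path $wv$.

The path $w$ is open, and by (S1) so is each proper prefix of $v$. By (S2), each proper prefix of $wv$ is open. By (S1) and Lemma \ref{reduce}, $wv$ is then a path in the reduced search belonging to $i$. Hence $H_i\ge|w|+H_j>H_j$, which proves the claim.

If $i<j$ both cover $\ell$, then $i$ covers $j$. By the claim, the indices covering $\ell$ that lie in one tree have distinct signatures. So do those whose calls are ground. It now suffices to show that each tree containing an index that covers $\ell$ contains one whose call is ground. There are then at most $\sqrt N$ such trees, with at most $\sqrt N$ indices each.

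Start at the index of the root of the tree, whose call is ground. If it does not cover $\ell$, no index in its block does, and we pass to the first index after the block. The argument there is a child of the previous ground argument, so this call is ground too. Repeating this, we reach the least index from the root onwards that covers $\ell$, and its call is ground. \qed

\noindent{\bf Proof of Theorem \ref{main}.}
The constant $c$ has no children, so the block of $0$ contains every index. Remove $i$ from its own block. What remains is partitioned into consecutive blocks, starting at $i_1=i+1,i_2,i_3,\dots$, which we call its sub-blocks.

The arguments of $\tilde A_{i_1},\tilde A_{i_2},\dots$ are successive children of one another. By (S2), so are the shapes of the paths from $A_i$ to these calls. The first shape has depth less than $n$, and none is $\diamond$. Hence at most $n$ of them differ from $\bullet$. Once the shape is $\bullet$, the argument lies in the value of a local variable, so by $(*)$ there are at most $V+1$ such indices. Thus a block has at most $n+V+1$ sub-blocks.

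By Lemma \ref{cover}, applied to each $A_j$ in place of $A_\ell$, no index lies in more than $N$ blocks. It follows that $\ell+1\le(n+V+2)^N$.

Finally, let $i<j$ be consecutive among the indices that cover $\ell$. Then $j$ starts a sub-block of $i$, so the argument of $\tilde A_j$ is a subterm of that of $\tilde A_{i+1}$. If the argument of $\tilde A_i$ has depth $e$, that of $\tilde A_{i+1}$ has depth at most $n+\max(V,e)$ by $(*)$. We start from depth $0$ and reach $\tilde A_\ell=A_\ell$ in fewer than $N$ such steps. This gives the bound $V+nN$. \qed

\section{Testing Termination with Exact Depth Bounds}

\subsection{Definition of the Optimal Depth Bound}

Following \cite{SYYSY03}, the {\em symbol string} of an atom lists its symbols from left to right, with one common symbol for all variables. An atom $A$ {\em loops into} $B$ if the string of $A$ is a subsequence of that of $B$. A {\em chain} is a sequence of calls, each of which is an ancestor of the next and loops into it.

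\begin{definition}
{\em The {\em $d$-test} runs the search of $Q^F$. It answers {\em No} on finding a chain of $d+1$ calls, and {\em Yes} if the search ends. For a class ${\cal C}$, the {\em optimal depth bound} $d_{\cal C}(n)$ is the least $d\ge1$ for which the $d$-test decides termination correctly on all non-floundering $(P,Q)\in{\cal C}$ of size at most $n$.}
\end{definition}

Every infinite generalized SLDNF-derivation contains an infinite chain \cite[Theorem 3.5]{SYYSY03}. So the $d$-test always halts, and can err only by answering {\em No}. Consequently $d_{\cal C}(n)$ is the greatest length of a chain in the finite trees of these inputs.

The original test of \cite{SYY00} and the LP-check of \cite{SDV09} stop only at chains with additional properties. Our upper bounds therefore protect them from wrong answers too. We use loop goals because the original test need not halt.

\begin{example}
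{\em The test of \cite{SYY00} looks for {\em expanded variants}. If $B$ is an expanded variant of $A$, then some renaming $A\rho$ embeds in $B$. That is, it is obtained from $B$ by repeatedly replacing a subterm by one of its children. Take the query $p(a,a)$ and the single clause
\[
p(X,L)\leftarrow p(Y,f(Y,X,L)).
\]
The calls are $p(X_i,T_i)$, where $X_0=T_0=a$, the other $X_i$ are distinct variables, and $T_i=f(X_i,X_{i-1},T_{i-1})$.

Suppose $p(X_i,T_i)\rho$ embeds in $p(X_j,T_j)$ with $i<j$. Then $X_i\rho=X_j$, so $i>0$. As $X_j$ does not occur in $T_{j-1}$, the roots of $T_i\rho$ and $T_j$ must be matched. Hence $p(X_{i-1},T_{i-1})\rho$ embeds in $p(X_{j-1},T_{j-1})$. Descending to $i=0$ gives a contradiction. So this infinite derivation has no expanded variants, contrary to Theorems 3.4 and 4.3 of \cite{SYY00}.}
\end{example}

\subsection{An Algorithm and Its Optimal Depth Bounds}

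A monadic program is made shallow by reading its heads one symbol at a time. For instance, $p(f(g(X)))\leftarrow B$ becomes $p(f(Y))\leftarrow p'(Y)$ and $p'(g(X))\leftarrow B$, where $p'$ is new and the first clause keeps the place of the original. This {\em flattening} increases the size linearly. It only inserts intermediate steps and short failing branches. So it preserves outcomes, the original calls, and the ancestor relation between them.

\begin{algorithm}\label{alg}
{\em Deciding termination.
\begin{itemize}
\item Input: A shallow program $P$ with a query $Q$, or a monadic pair $(P,Q)$.
\item Output: {\em Yes} or {\em No}.
\item Method: Flatten $P$ if it is not shallow, and normalize it as in Section 3. Run the search of $\leftarrow main(c)$. Return {\em No} if it flounders or reaches a call with $(n+V+2)^N$ ancestors. Return {\em Yes} if it ends.
\end{itemize}}
\end{algorithm}

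\begin{theorem}\label{decide}
Algorithm \ref{alg} runs in elementary time. It returns Yes if and only if $P$ terminates for $Q$ without floundering. The optimal depth bound for shallow programs is at most $2^{2^{O(n^2)}}$.
\end{theorem}

\pf With the number of ancestors bounded, the length of a derivation is at most exponential in that bound. The number of nodes and the sizes of goals are at most exponential in that length. This gives the time bound. Correctness follows from Theorem \ref{main}. So does the last claim, since all members of a chain but the last are ancestors of the last. \qed

For these programs, finitely many concrete queries also settle a query pattern.

\begin{theorem}
Let $P$ be shallow, with $m$ predicates after normalization. Let the places $h_i$ in a query pattern $Q[h_1,\dots,h_k]$ range over the ground terms of $P$ and $Q$. If $P$ terminates without floundering whenever they are filled with terms of depth less than $4^m$, then it does so for all fillings. This property is therefore decidable.
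\end{theorem}

\pf By Lemma \ref{reduce}, the outcome depends only on the types of the inserted terms. By the same lemma, replacing a subterm by one of the same type preserves the type of a term. So a smallest term of a given type repeats no type along a branch, and has depth less than $4^m$. \qed

We can now answer the depth bound question for all arities.

\begin{theorem}\label{optimal}
On non-floundering inputs, the optimal depth bound of ${\cal C}(a,b)$ is as follows.
\begin{enumerate}
\item If $a=0$, it is $2$ for all sufficiently large $n$.
\item If $a\ge1$ is fixed and $b=0$, it is $\Theta(n^a)$.
\item If $a=b=1$, it is $2^{\Theta(n\log n)}$. For the positive programs in this class it is $2^{\Theta(n)}$.
\item In all other cases it has no computable upper bound.
\end{enumerate}
\end{theorem}

\pf We prove the upper bounds here. The lower bounds and part 4 are established in Examples \ref{ex-free}--\ref{ex-undec}.

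In parts 1 and 2, all members of a chain have the same symbol string. They fall into at most $a^a$ classes of variants, and each has at most $(n+a)^a$ answers up to renaming. By Theorem \ref{variants}, the chain has at most $a^a(1+(n+a)^a)$ members. For $a=0$ there is one class and one answer, so the bound is $2$.

In part 3, flatten and normalize, which gives $m=O(n)$ and $b\le1$. By Theorem \ref{main}, calls have size $2^{O(n\log n)}$, or $2^{O(n)}$ if the program is positive. Members of a chain with equal size have equal strings. They contain at most one variable, so they are variants.

For a positive program all calls are failed, and by Theorem \ref{variants} each size occurs at most once. In general, the answer of a successful call binds its variable, if any, to a term from Lemma \ref{succ} or to a truncation of one. There are at most $K(K+1)$ possibilities. So each size occurs at most $1+K(K+1)=2^{O(n\log n)}$ times. \qed

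\subsection{Examples}

The first three examples have finite non-floundering trees with long chains.

\begin{example}\label{ex-free}
{\em For the clauses $p$ and $p\leftarrow\neg p$, in this order, the query $p$ has a finite tree with a chain of two calls. For $a\ge1$, take the facts $dom(c_1),\dots,dom(c_k)$ and, with $\bar X=X_1,\dots,X_a$,
\[
p(\bar X)\leftarrow dom(X_1),\dots,dom(X_a),\neg q(\bar X).\qquad
q(\bar X)\leftarrow\neg r(\bar X).\qquad r(c_1,\dots,c_1).
\]
On any other tuple, $r$ calls $p$ with new variables and tests whether the answer is the lexicographically preceding tuple. For $a=1$ use $r(c_{i+1})\leftarrow p(Y),is_i(Y)$ and the facts $is_i(c_i)$. For $a\ge2$ use the facts $eq(X,X)$ and $succ(c_i,c_{i+1})$ and, for $1\le j\le a$,
\[
r(X_1,\dots,X_j,c_1,\dots,c_1)\leftarrow succ(Z,X_j),p(\bar Y),eq(Y_1,t_1),\dots,eq(Y_a,t_a),
\]
where $(t_1,\dots,t_a)=(X_1,\dots,X_{j-1},Z,c_k,\dots,c_k)$.

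The predicate $p$ enumerates tuples in lexicographic order. By induction on that order, each ground call of $r$ succeeds after a finite search. The query $p(\bar X)$ thus has a finite tree with $k^a$ nested variants, while the program has size $O(k)$.}
\end{example}

\begin{example}
{\em On numerals, let $z_i$ and $o_i$ say that bit $i$ is zero or one. Let $all_i$ say that all lower bits are one, and $some_i$ that some lower bit is zero. For $0\le i<k$ take
\[
\begin{array}{ll}
z_i(0). & all_0(X).\\
z_i(s(X))\leftarrow z_i(X),some_i(X). & all_{i+1}(X)\leftarrow all_i(X),o_i(X).\\
z_i(s(X))\leftarrow o_i(X),all_i(X). & some_{i+1}(X)\leftarrow some_i(X).\\
o_i(s(X))\leftarrow o_i(X),some_i(X). & some_{i+1}(X)\leftarrow z_i(X).\\
o_i(s(X))\leftarrow z_i(X),all_i(X). & p(X)\leftarrow some_k(X),p(s(X)).
\end{array}
\]
This positive monadic program has size $O(k)$. The auxiliary predicates terminate on numerals, and $some_k$ first fails at $2^k-1$. So $p(0)$ has a finite tree containing the chain $p(0),p(s(0)),\dots$ of $2^k$ calls.}
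\end{example}

\begin{example}
{\em We construct a monadic program of size $O(r^3)$ with a chain of $(r!)^{r^2}$ calls, which proves the lower bound $2^{\Omega(n\log n)}$. Unary terms are written as words. The program appends an item to a word with an unbound tail by searching for that item in a part of the word where it is known to be absent.

\medskip\noindent{\em Counters.} Let $B=r^2$ and $M=(r!)^B$. A {\em row} is a permutation $x_1,\dots,x_r$ of $1,\dots,r$ followed by a terminator. A {\em counter} consists of $B$ rows. The terminator is $r+2$ in the last row and $r+1$ elsewhere. The digit at $x_i$ is the number of later entries of its row that are smaller. Read with the least significant digit first, these mixed-radix digits number the counters from $0$ to $M-1$.

A letter-to-letter transducer with $O(r^2)$ states subtracts one from a positive counter. While a borrow is pending and the row begins $1,\dots,j$, it outputs $r,\dots,r-j+1$. If this exhausts the permutation, the borrow passes to the next row. Otherwise the next entry is some $v>j+1$. From that entry to the end of the permutation, the transducer exchanges $v$ and $v-1$ and subtracts $j$. Later rows and all terminators are copied. The reflection $x\mapsto r+1-x$ complements all digits, so conjugating by it gives a transducer that adds one.

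An entry $v$ is coded as $s^ve_v$, where $e_v$ is the letter $e$ if $v\le r$ and the letter $f$ otherwise. Let $C_i$ be the code of counter $i$. It contains exactly $B$ letters $f$.

\medskip\noindent{\em Writing.} For each entry $v$, for $0\le i\le r+2$ and $1\le j\le B$, take, in this order,
\[
\begin{array}{ll}
scan_{v,v}(e_vX). &\\
scan_{v,i}(sX)\leftarrow scan_{v,i+1}(X). & (i<r+2)\\
scan_{v,i}(eX)\leftarrow scan_{v,0}(X). & (i\ne v)\\
put_{0,v}(X)\leftarrow scan_{v,0}(X). &\\
put_{j,v}(xX)\leftarrow put_{j,v}(X). & (x\in\{s,e\})\\
put_{j,v}(fX)\leftarrow put_{j-1,v}(X). &
\end{array}
\]
Suppose a word has exactly $j$ letters $f$, followed by an unfinished row without $v$ and then a variable. Then $put_{j,v}$ passes over the word and appends the code of $v$, always using the first applicable clause.

For $0\le j<B$, the predicate $far_{j,v}$ also passes over $s$ and $e$, and decreases $j$ modulo $B$ at each $f$. At a new letter $g$ it uses $far_{j,v}(gX)\leftarrow put_{j,v}(X)$.

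\medskip\noindent{\em Counting.} Suppose the subtracting transducer, in state $q$ on entry $v$, outputs $v'$ and moves to $q'$. Let $j=B$ if $v\le r$, and $j=B-1$ otherwise. Take
\[
dec_{q,i}(sX)\leftarrow dec_{q,i+1}(X).\qquad
dec_{q,v}(e_vX)\leftarrow put_{j,v'}(X),dec_{q',0}(X).
\]
Here $i<r+2$, and for $v=r+2$ the last literal is replaced by $down(X)$. Write $dec$ for the initial predicate. When $dec$ is applied to $C_iY$ with $i>0$, the unread input and the output written so far contain exactly $j$ letters $f$ at each call of $put$. The entries of an output row are distinct. So $dec$ appends $C_{i-1}$ and calls $down$ on it.

Define $inc$ in the same way from the adding transducer, with $far_{j\bmod B,\,v'}$ in place of $put_{j,v'}$ and without the call of $down$. Put $W_i=C_iC_{i-1}\cdots C_0\,g$. Complete counters do not change the count modulo $B$. So for $i<M-1$, applying $inc$ to $W_iY$ appends $C_{i+1}$ after $g$.

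Deterministic automata of size $O(r^2)$, written as predicates $zero$ and $top$, test whether the first counter of a word is $C_0$ or $C_{M-1}$. After reading $C_0$, the predicate $zero$ also matches a letter $g$, thereby appending it. Finally take
\[
\begin{array}{ll}
down(X)\leftarrow zero(X). & up(X)\leftarrow top(X).\\
down(X)\leftarrow dec(X). & up(X)\leftarrow inc(X),next(X).\\
next(gX)\leftarrow down(X),up(X). & next(xX)\leftarrow next(X).\quad(x\in\{s,e,f\})\\
start\leftarrow init(X),down(X),up(X). & p\leftarrow\neg start.
\end{array}
\]
Here $init$ writes $C_0$ by $B(r+1)$ calls of $put$. The total size is $O(Br+r^3)=O(r^3)$.

By induction, $down$ extends $C_iY$ to $W_iY'$. Hence the search of $start$ passes through the nested calls $up(W_0Y_0),\dots,up(W_{M-1}Y_{M-1})$ and succeeds. Its only backtracking is out of the finite tests $zero$ and $top$. So the query $p$ has a finite tree. Since $W_i$ is a suffix of $W_{i+1}$, these $M$ calls form a chain.}
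\end{example}

The last two examples mark the limits of decidability.

\begin{example}\label{ex-undec}
{\em A two-counter machine \cite{Min67} is simulated by clauses such as
\[
q(X,Y)\leftarrow q'(s(X),Y),\quad q(s(X),Y)\leftarrow q'(X,Y),\quad q(0,Y)\leftarrow q''(0,Y).
\]
The tree of the initial ground query is finite exactly when the machine halts. These programs lie in ${\cal C}(2,1)$, and pairing the two arguments places them in ${\cal C}(1,2)$. A computable upper bound on the optimal depth bound of either class would let the $d$-test decide halting. This proves Theorem \ref{optimal}(4).

The paired version shows that linear heads of depth two already make termination undecidable. So does the single fact $eq(X,X)$, added to shallow programs, since it lets all head unifications be moved into bodies.}
\end{example}

\begin{example}
{\em Suppose that non-ground negative literals are evaluated and their bindings discarded, as many Prolog systems do. For $x,y\in\{f,g\}$ take
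\[
\begin{array}{ll}
is_x(x(X)). & bound(X)\leftarrow\neg is_x(X).\\
add_x(X)\leftarrow\neg bound(X),is_x(X). & add_x(X)\leftarrow bound(X),skip_x(X).\\
skip_x(y(X))\leftarrow add_x(X). &
\end{array}
\]
On words over $f,g$ with an unbound tail, $bound$ tests for nonemptiness and $add_x$ appends $x$. Heads can remove the first letter. Monadic programs can then simulate queue machines, whose halting problem is undecidable. So the non-floundering assumption cannot be dropped in this way.}
\end{example}

\section{Related Work}

\subsection{Work on Termination Analysis}

Most termination analyses ask that whole SLD- or SLDNF-trees be finite \cite{AP93,DD94}. Stopping at the first success brings in {\em existential} termination, for which Baudinet \cite{Bau92} and Marchiori \cite{Mar96} developed proof methods. Decision procedures are known for special cases of a single binary clause \cite{Dev90}, while the general problem for one such clause is undecidable \cite{DLR93}.

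The declarative semantics of positive monadic and shallow programs is well understood. Their success sets are regular, and such programs serve as types and as approximations of other programs \cite{FSVY91,Mat97,Wei99,NNS02}. These results do not depend on clause order, so they do not determine the outcome of a search. We know of no earlier decision procedure for that outcome in either class when calls may contain unbound variables.

Two ingredients of our proof have familiar sources. Types follow the practice, going back to Shepherdson \cite{She59}, of summarizing part of an input by a finite table of responses. Covering is a tree form of the stack argument behind Turchin's loop criterion \cite{Tur88}. What we add is the treatment of logical variables under depth-first search, in Lemmas \ref{succ} and \ref{cover}, and the matching factorial lower bound.

\subsection{Work on Loop Checking}

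Bol, Apt and Klop \cite{BAK91} studied when pruning can remove all infinite derivations without losing answers. Checks for programs with function symbols use a depth parameter, as in the work of Sahlin \cite{Sa93}, Bol \cite{Bol93}, and Shen, Yuan and You \cite{SYY01}. Generalized SLDNF-trees, and the use of such checks to test termination, come from \cite{SYY00}. Loop goals and their completeness come from \cite{SYYSY03}.

Shen, De Schreye and Voets \cite{SDV09} report that three occurrences of a loop goal give correct predictions on the competition benchmarks that their tool completes. Theorem \ref{optimal} supplies the worst-case counterpart for the $d$-test. Three occurrences, that is $d=2$, are exactly right for propositional programs, and no constant suffices for any other ${\cal C}(a,b)$.

\section{Conclusions}

For non-floundering queries under Prolog's control, we have shown that dynamic testing decides termination of shallow and monadic general logic programs. We have also determined the optimal depth bound of the loop-goal test for every class defined by arities. In the monadic case, stopping at the first success raises it from $2^{\Theta(n)}$ to $2^{\Theta(n\log n)}$.

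These are worst-case guarantees, and they do not cover programs such as $append$, whose heads repeat variables. Two questions remain open for shallow programs. Their optimal depth bound lies between $2^{\Omega(n\log n)}$ and $2^{2^{O(n^2)}}$, and we have not closed this gap. We have also shown only that their termination problem is elementary, and have not determined its exact complexity.

\end{document}
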